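# A SHORT PROOF OF LOCAL NEWTON CONVERGENCE FOR SEMILINEAR PROBLEMS WITH BANG-SINGULAR-BANG CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Mayer problems with a bounded scalar control, a constant control coefficient and a free terminal state. Felgenhauer proved that, near a strict bang-singular-bang solution satisfying a strong second-order condition of Goh type, the state and adjoint iterates of the Josephy–Newton method converge superlinearly in $L_2$, together with their boundary values. We give a short, self-contained proof under the same assumptions. It rests on one a priori estimate, obtained from an integration by parts and a change of time. A separate argument shows that these iterates converge quadratically in the maximum norm.

*2020 Mathematics Subject Classification.* 49M15, 49K15, 49K40.

*Key words and phrases.* Singular arc, Josephy–Newton method, second-order condition, change of time, local convergence.

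## 1. Introduction

When a bounded control enters a system linearly, an optimal control may consist of bang arcs, where it lies on a bound, and singular arcs, where the switching function vanishes. The second variation of such a problem is not coercive in the $L_2$ norm of the control. The appropriate second-order conditions involve only the primitive of the control variation and its terminal value [1, 10].

For this reason, convergence theorems for Newton's method that require coercivity in the control, such as the recent ones in [3, 9], do not apply. A Newton-type method for purely bang-bang solutions is studied in [12]. For singular arcs, a shooting method with prescribed arc structure converges locally quadratically [2]. The Josephy–Newton method linearizes the maximum principle without prescribing any arcs. Its local superlinear convergence for semilinear problems with bang-singular-bang control is the main convergence result of Felgenhauer [8, Theorem 3.6].

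The proof in [8] is the only one known to us. It first establishes coercivity of the Goh-transformed subproblems. Solvability, existence of multipliers and Lipschitz dependence on the data are then obtained by analogy with the stability theory in [6]. An interpolation lemma from [7] and a simultaneous induction on three bounds complete the argument.

We prove the theorem in full without these results. Three observations shorten the proof.

(i) The switching function and the multipliers of each subproblem are explicit functions of its adjoint, so they can be eliminated at the outset.

(ii) A change of time turns an enlargement of the singular interval into a small perturbation of the coefficients. Hence it suffices to estimate the linear system at the reference solution.

(iii) The state errors are uniformly Lipschitz. This gives order $4/3$ in the maximum norm, so a single Newton step maps a small ball into itself.

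Several ingredients are borrowed. Minimizing a quadratic model with the control frozen away from the singular arc follows [6, 8]; compare also [3, Section 3]. Pairing the state and adjoint errors is standard in stability analysis, see e.g. [4]. Passing from $L_2$ to $L_\infty$ with exponent $2/3$ is a device used by Dontchev and Hager [5] for state constraints. Rescaling arcs is familiar from shooting and switching time optimization [2, 13], and persistence of coercivity on a perturbed singular arc was proved by a different argument for minimum time problems in [11].

Section 2 states the assumptions, and Section 3 contains the whole proof. Section 4 is a supplement. It improves the rate to a quadratic one in the maximum norm and shows that uniqueness of the iterates can only be local. The other results of [8], namely solvability of the subproblems for a state-dependent control coefficient and the Riccati test, are neither used nor reproved.

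**Notations.** Functions are defined on $[0,1]$. The norm of $L_r$ is $\|\cdot\|_r$, and $W^1_r$ is the corresponding Sobolev space. For continuous $z$ put
$$\|z\|_*=\|z\|_2+|z(1)|,\qquad \pi z=(z(0),z(1)).$$
We write $f'$ for the Jacobian of $f$, and $N_+(\mu)$ for the normal cone to $\mathbb R_+$ at $\mu$, which is empty if $\mu<0$. The monotone set-valued map $\operatorname{Sign}$ is given by $\operatorname{Sign}\sigma=\{\sigma/|\sigma|\}$ for $\sigma\ne0$ and $\operatorname{Sign}0=[-1,1]$. The letter $c$ denotes positive constants that depend only on the problem and the reference solution.

## 2. The problem and its assumptions

Consider the problem

**(CP)** minimize $k(x(1))$ subject to $\ \dot x=f(x)+g(x)u,\quad x(0)=a,\quad |u|\le1$ a.e.,

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R$. The hypotheses carry the same labels as in [8]. Two of them concern the data.

**(H0)** *The functions $f,g,k$ are of class $C^{2,1}$, and $f,g$ grow at most linearly.*

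**(H3)** *The system is semilinear: $g\equiv B\in\mathbb R^n$.*

The unknown of the optimality system is $w=(x,u,p,\sigma,\mu)$, where $u\in L_\infty$ and all other components belong to $W^1_\infty$. Under (H3), the system **(VI)** of [8] reads
$$\dot x=f(x)+Bu,\qquad x(0)=a,\tag{2.1}$$
$$\dot p=-f'(x)^Tp,\qquad p(1)=-\nabla k(x(1)),\tag{2.2}$$
$$\dot\sigma=-B^Tf'(x)^Tp,\qquad \sigma(1)=B^Tp(1),\tag{2.3}$$
$$\sigma=\mu_1-\mu_2,\qquad u-1\in N_+(\mu_1),\qquad -u-1\in N_+(\mu_2).\tag{2.4}$$
Given (2.2), equation (2.3) means $\sigma=B^Tp$. In (2.4) the multipliers cannot both be positive at the same time, so (2.4) is equivalent to
$$u\in\operatorname{Sign}\sigma,\qquad \mu_1=\max(\sigma,0),\qquad \mu_2=\max(-\sigma,0).\tag{2.5}$$

Fix a solution $w^*$ of (VI), and set
$$A=f'(x^*),\qquad C=\sum_{i=1}^n p_i^*\,\nabla^2f_i(x^*),\qquad K=\nabla^2k(x^*(1)).$$
The matrix functions $A$ and $C$ are continuous in time. For $(y,b)\in L_2\times\mathbb R$, let $\zeta$ solve
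$$\dot\zeta=A(\zeta+By),\qquad\zeta(0)=0.\tag{2.6}$$
For constant $g$, Goh's form of the second variation [8, (2.13)] is
$$\Omega(y,b)=\tfrac12(\zeta(1)+Bb)^TK(\zeta(1)+Bb)-\tfrac12\int_0^1(\zeta+By)^TC(\zeta+By)\,dt.$$
The remaining hypotheses are assumed for some $0<t_1<t_2<1$ and $m\in(0,1)$.

**(H1)** *On each of $[0,t_1)$ and $(t_2,1]$, the control $u^*$ is constant with value $1$ or $-1$, and $\sigma^*$ has no zero. On $(t_1,t_2)$ one has $|u^*|<1-m$ a.e.*

**(H2)** *$\Omega(y,b)\ge m(\|y\|_2^2+b^2)$ whenever $y=0$ on $[0,t_1]$ and $y=b$ on $[t_2,1]$.*

Put $I_\delta=[t_1-\delta,t_2+\delta]$. Errors will be measured by
$$
\begin{aligned}
s(w)&=\|x-x^*\|_\infty+\|p-p^*\|_\infty,\\
\theta(w)&=\|x-x^*\|_2+\|p-p^*\|_2+|\pi(x-x^*)|+|\pi(p-p^*)|,
\end{aligned}
$$
and we write $W_R=\{w:\ s(w)\le R\}$.

## 3. The Josephy–Newton iteration

### 3.1. The subproblem and an a priori estimate

A Josephy–Newton step from $\hat w$ linearizes (2.1)–(2.3) at $\hat w$ and retains (2.4). The right-hand side of the differential equation in (2.3) is $B^T$ times that in (2.2), and linearization preserves this relation. Thus $\sigma=B^Tp$ also holds for the new iterate, and (2.5) determines $\mu$.

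Let $\hat A,\hat C,\hat K$ be the matrices $A,C,K$ formed with $(\hat x,\hat p)$ in place of $(x^*,p^*)$. The step is then equivalent to the problem **(LVI)**:
$$\dot x=f(\hat x)+\hat A(x-\hat x)+Bu,\qquad x(0)=a,\tag{3.1}$$
$$\dot p=-\hat A^Tp-\hat C(x-\hat x),\qquad p(1)=-\nabla k(\hat x(1))-\hat K(x-\hat x)(1),\tag{3.2}$$
$$u\in\operatorname{Sign}(B^Tp)\quad\text{a.e.}\tag{3.3}$$
A *Josephy–Newton sequence* is a sequence $\{w^j\}$ in which $w^{j+1}$ solves (LVI) for $\hat w=w^j$.

**Lemma 3.1.** *Assume (H0)–(H3). For every sufficiently small $\delta\ge0$ the following holds. Let*
$$\|\hat A-A\|_\infty+\|\hat C-C\|_\infty+|\hat K-K|\le\delta,\tag{3.4}$$
*and let $z,q\in W^1_2$, $v\in L_2$ and $r=(r_1,r_2,r_3)\in L_2\times L_2\times\mathbb R^n$ satisfy*
$$
\begin{aligned}
&\dot z=\hat Az+Bv+r_1, && z(0)=0,\\
&\dot q=-\hat A^Tq-\hat Cz+r_2, && q(1)=-\hat Kz(1)+r_3,\\
&v\,B^Tq\ge0\ \text{ a.e.}, && v=0\ \text{ a.e. outside } I_\delta .
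\end{aligned}\tag{3.5}
$$
*Then*
$$E:=\|z\|_*+\|q\|_\infty\le c\|r\|,\qquad\text{where }\ \|r\|=\|r_1\|_2+\|r_2\|_2+|r_3|.$$

*Proof.* First let $\delta=0$, and put $Q(z)=z(1)^TKz(1)-\int_0^1z^TCz\,dt$. Integrating the derivative of $q^Tz$ gives
$$Q(z)=r_3^Tz(1)-\int_0^1\big(vB^Tq+q^Tr_1+z^Tr_2\big)\,dt\le E\|r\|.\tag{3.6}$$

Let $y(t)=\int_0^tv$ and $b=y(1)$, and set $z_0=\zeta+By$ with $\zeta$ from (2.6). The pair $(y,b)$ is admissible in (H2), and $Q(z_0)=2\Omega(y,b)$. Therefore
$$\|z_0\|_*^2\le c(\|y\|_2^2+b^2)\le c\,Q(z_0).$$
Since $\dot z_0=Az_0+Bv$ and $z_0(0)=0$, Gronwall's inequality gives $\|z-z_0\|_\infty\le c\|r\|$. Applied to the equation for $q$, it gives $\|q\|_\infty\le c(\|z\|_*+\|r\|)$.

The form $Q$ is bounded with respect to $\|\cdot\|_*$, so $Q(z_0)\le Q(z)+c\|r\|(E+\|r\|)$. Together with (3.6), these estimates yield
$$E^2\le c\big(Q(z_0)+\|r\|^2\big)\le c\big(E\|r\|+\|r\|^2\big).$$
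Hence $E\le c\|r\|$.

Now let $\delta>0$ be small. Let $\varphi$ be the piecewise affine bijection of $[0,1]$ that sends the nodes $0,t_1,t_2,1$ to $0,t_1-\delta,t_2+\delta,1$. As $\delta\to0$, we have $\varphi\to\mathrm{id}$ and $\dot\varphi\to1$ in $L_\infty$, so we may assume $1/2\le\dot\varphi\le2$. The functions
$$\tilde z=z\circ\varphi,\qquad \tilde q=q\circ\varphi,\qquad \tilde v=\dot\varphi\,(v\circ\varphi)$$
satisfy (3.5) with the interval $I_0$, the same vector $B$, the coefficients
$$\dot\varphi\,(\hat A\circ\varphi),\qquad \dot\varphi\,(\hat C\circ\varphi),\qquad\hat K,$$
and the residual $(\dot\varphi\,(r_1\circ\varphi),\ \dot\varphi\,(r_2\circ\varphi),\ r_3)$.

By (3.4) and the uniform continuity of $A$ and $C$, these coefficients differ from $A,C,K$ in $L_\infty$ by at most a number $\eta(\delta)$ that tends to zero with $\delta$. Move the differences into the residual. For $\tilde E=\|\tilde z\|_*+\|\tilde q\|_\infty$, the case $\delta=0$ gives
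$$\tilde E\le c\big(\|r\|+\eta(\delta)\tilde E\big).$$
For small $\delta$ the last term is absorbed on the left. Since $E\le2\tilde E$, the lemma follows. □

### 3.2. Convergence

The following statement contains [8, Theorem 3.6].

**Theorem 3.2.** *Assume (H0)–(H3). There are $R_0,c>0$ such that, for every $R\in(0,R_0]$ and every $w^0\in W_R$, exactly one Josephy–Newton sequence starts at $w^0$ and stays in $W_R$. It satisfies*
$$s(w^{j+1})\le c\,s(w^j)^{4/3}\le\tfrac12\,s(w^j),\qquad \theta(w^{j+1})\le c\,s(w^j)\,\theta(w^j).\tag{3.7}$$
*In particular, $(x^j,p^j,\pi x^j,\pi p^j)$ converges superlinearly to $(x^*,p^*,\pi x^*,\pi p^*)$ in $L_2\times L_2\times\mathbb R^{2n}\times\mathbb R^{2n}$.*

*Proof.* Fix $\delta>0$ as in Lemma 3.1. By (H1) and continuity, $|\sigma^*|$ has a positive lower bound outside $I_\delta$. We can therefore choose $R_0\le1$ so that (3.4) holds for all $\hat w\in W_{R_0}$, and
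$$\|p-p^*\|_\infty\le R_0\quad\Longrightarrow\quad\operatorname{Sign}(B^Tp)=\{u^*\}\ \text{ outside } I_\delta.\tag{3.8}$$
The constants below do not depend on $R_0$. It suffices to study one step from a point $\hat w\in W_R$. Put $\hat s=s(\hat w)$ and $\hat z=\hat x-x^*$.

*A candidate.* Let
$$U=\{u\in L_2:\ |u|\le1\text{ a.e.},\ u=u^*\text{ a.e. outside }I_\delta\}.$$
For $u\in U$, define $x,p$ by the linear equations (3.1), (3.2). With $d=x-\hat x$, set
$$\hat J(u)=\nabla k(\hat x(1))^Td(1)+\tfrac12d(1)^T\hat Kd(1)-\tfrac12\int_0^1d^T\hat Cd\,dt.$$
The set $U$ is convex and weakly compact, and weak convergence of controls implies uniform convergence of the solutions of (3.1). Hence $\hat J$ has a minimizer $u\in U$.

A control variation $v$ produces the state variation $\xi$ with $\dot\xi=\hat A\xi+Bv$ and $\xi(0)=0$. Integrating the derivative of $p^T\xi$ gives $\hat J'(u)v=-\int_0^1vB^Tp\,dt$. The minimizer therefore satisfies $\int_0^1(u'-u)B^Tp\,dt\le0$ for all $u'\in U$. This means that (3.3) holds on $I_\delta$. Let $w$ be the point formed from this $(x,u,p)$.

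*Its error.* Put $(z,v,q)=(x-x^*,u-u^*,p-p^*)$. Outside $I_\delta$ we have $v=0$. On $I_\delta$ we have $vB^Tq\ge0$, because $\operatorname{Sign}$ is monotone. Subtracting (2.1), (2.2) at $w^*$ from (3.1), (3.2) gives (3.5) with
$$
\begin{aligned}
r_1&=f(\hat x)-f(x^*)-\hat A\hat z,\\
r_2&=(A-\hat A)^Tp^*+\hat C\hat z,\\
r_3&=\nabla k(x^*(1))-\nabla k(\hat x(1))+\hat K\hat z(1).
\end{aligned}
$$
By (H0) and Taylor's formula,
$$|r_1(t)|+|r_2(t)|\le c\,\hat s\,|\hat z(t)|,\qquad |r_3|\le c\,\hat s\,|\hat z(1)|.\tag{3.9}$$
Lemma 3.1 now gives
$$\|z\|_*+\|q\|_\infty\le c\,\hat s\,\|\hat z\|_*\le c\,\hat s^2.\tag{3.10}$$
Since $z(0)=0$, the first of these inequalities implies $\theta(w)\le c\,\hat s\,\theta(\hat w)$.

From $|v|\le2$ and the equation for $z$ we get $\|\dot z\|_\infty\le c$. Consequently,
$$|z(t)|^3\le3\int_0^t|z|^2|\dot z|\,d\tau\le c\|z\|_2^2\le c\,\hat s^4.$$
Thus $s(w)\le c\,\hat s^{4/3}$, and this bound is at most $\hat s/2$ once $R_0$ is small enough. In particular $w\in W_R$. By (3.8), condition (3.3) then holds outside $I_\delta$ as well. So $w$ solves (LVI) and obeys the estimates in (3.7).

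*Uniqueness.* By (3.8), any two solutions of (LVI) in $W_R$ have the same control outside $I_\delta$. Their difference $(z,v,q)$ therefore satisfies (3.5) with $r=0$. Lemma 3.1 gives $z=q=0$, and hence $Bv=0$. Since $B\ne0$ by (H1), also $v=0$. □

**Remark 3.3.** In [8], the iterates are selected by requiring $u=u^*$ outside a slightly enlarged singular interval. For small $\delta$, the last paragraph proves uniqueness within that class too, so the two selections agree. Because $R$ may be taken arbitrarily small, Theorem 3.2 also gives the enclosure in the neighborhood $W''$ asserted in [8].

## 4. Two complements

### 4.1. Quadratic convergence in the maximum norm

The proof of Lemma 3.1 used the inequality $vB^Tq\ge0$ only after integration. Its pointwise form gives a better rate.

**Theorem 4.1.** *Assume (H0)–(H3). If $R_0$ is sufficiently small, the sequences of Theorem 3.2 satisfy*
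$$s(w^{j+1})\le c\,s(w^j)^2\qquad\text{for all } j\ge0.$$

*Proof.* We first recall why (H2) implies the classical strengthened generalized Legendre–Clebsch condition. Take $b=0$, and let $y$ be the indicator function of $[t,t+\varepsilon]\subset(t_1,t_2)$. Then $\|\zeta\|_\infty=O(\varepsilon)$, and
$$m\varepsilon\le\Omega(y,0)=-\tfrac{\varepsilon}{2}B^TC(t)B+o(\varepsilon).$$
Hence $-B^TCB\ge2m$ on $I_0$. By continuity and (3.4), we may choose $\delta$ in the proof of Theorem 3.2 so small that
$$\gamma:=-B^T\hat CB\ge m\quad\text{on }I_\delta.$$

Let $(z,v,q)$ be the error after one step, as in (3.10). Put $y(t)=\int_0^tv$ and $\rho=B^Tq$. Since $z(t)-By(t)=\int_0^t(\hat Az+r_1)\,d\tau$, estimates (3.9), (3.10) and $B\neq0$ give
$$\|z-By\|_\infty+|y(1)|\le c\,\hat s^2.\tag{4.1}$$
It follows from (3.5) that
$$\dot\rho=\gamma y+h,\qquad \rho\,\dot y\ge0\quad\text{a.e.},$$
where $h=B^T\big(r_2-\hat A^Tq-\hat C(z-By)\big)$ satisfies $\|h\|_\infty\le c\,\hat s^2$.

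We claim that $|y|\le\lambda:=|y(1)|+\|h\|_\infty/m$. Suppose that $y(\tau)>\lambda$, and let $(\alpha,\beta)$ be the component of $\{y>\lambda\}$ containing $\tau$. The function $y$ equals $0$ to the left of $I_\delta$ and $y(1)$ to its right. Thus $(\alpha,\beta)\subset I_\delta$ and $y(\alpha)=y(\beta)=\lambda$. On $(\alpha,\beta)$ we have $\dot\rho>0$ a.e., so $\rho$ is strictly increasing there.

On the other hand, $\dot y>0$ on a subset of $(\alpha,\tau)$ of positive measure, so $\rho\ge0$ somewhere in $(\alpha,\tau)$. Likewise, $\dot y<0$ on a subset of $(\tau,\beta)$ of positive measure, so $\rho\le0$ somewhere in $(\tau,\beta)$. This contradicts strict increase. The same argument applies to $(-y,-\rho,-h)$, which proves the claim.

Therefore $\|y\|_\infty\le c\,\hat s^2$. With (4.1) and (3.10), we obtain $\|z\|_\infty+\|q\|_\infty\le c\,\hat s^2$. □

### 4.2. An example

The restriction to $W_R$ in the uniqueness assertion cannot be dropped. Consider
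$$\min\ x_2(1)-\tfrac1{16}x_1(1)^2,\qquad \dot x_1=u,\quad\dot x_2=\tfrac12x_1^2,\quad x(0)=(\tfrac14,0),\quad|u|\le1.$$
To meet (H0), cut off $f$ smoothly in the unreachable region $|x_1|>2$. The adjoint equations give $p_2=-1$, and $\sigma=p_1$ satisfies
$$\dot\sigma=x_1,\qquad\sigma(1)=x_1(1)/8.\tag{4.2}$$
There are two solutions $w^\pm$ of (VI), given by
$$
(u^\pm,\sigma^\pm)(t)=
\begin{cases}
\big(-1,\ -\tfrac12(t-\tfrac14)^2\big), & 0\le t<\tfrac14,\\[2pt]
(0,\ 0), & \tfrac14\le t\le\tfrac34,\\[2pt]
\big(\pm1,\ \pm\tfrac12(t-\tfrac34)^2\big), & \tfrac34<t\le1.
\end{cases}
$$
Both satisfy (H1). Pairs $(y,b)$ admissible in (H2) have $\|y\|_2^2\ge b^2/4$, so
$$2\Omega(y,b)=\|y\|_2^2-\tfrac18b^2\ge\tfrac14\|y\|_2^2+\tfrac1{16}b^2.$$
Thus (H2) holds with $m=1/32$.

Linearization at $\hat w=w^+$ reproduces the relations $\dot x_1=u$, $p_2=-1$ and (4.2) exactly. Hence, even at the exact solution $w^+$, problem (LVI) has a second solution, whose control is $u^-$.
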